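# One Descent through the Growing Spectrahedron

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of a theorem of Giesen, Jaggi and Laue: a convex problem over the positive semidefinite matrices of trace at most $t$ has an $\varepsilon$-approximate solution path with $O(1/\varepsilon)$ constant pieces, and such a path can be computed in time $\tilde O(N/\varepsilon^{2.5})$ for inputs of size $N$. The number of pieces follows from one inequality on a uniform grid. The running time follows because the feasible sets are nested, so that the objective serves as a single potential for the whole path. The proof needs no convergence theorem for a solver and does not use convexity.

## 1 Introduction

We follow the solutions of a trace-constrained semidefinite program with a single loop. The loop holds one matrix and a trace bound, and both start at zero. If the matrix is good enough for the current bound, the bound is raised by a fixed amount. Otherwise the matrix takes a Frank-Wolfe step of fixed size, which lowers the objective by $\Omega(\varepsilon^2)$. Raising the bound leaves the matrix feasible and the objective unchanged. Hence there are only $O(1/\varepsilon^2)$ steps along the entire path.

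This proves the main result of Giesen, Jaggi and Laue [8], namely their path complexity bound [8, Theorem 3] and the running time that goes with it. Accuracy is measured by the same duality gap, and our bound on the number of pieces is at most theirs.

*Motivation.* The proof in [8] multiplies $O(1/\varepsilon)$ calls to a solver by $O(1/\varepsilon)$ iterations per call. The first factor comes from an eigenvalue formula for the gap, a stability lemma, and a count of adaptively chosen intervals. The second factor takes most of the work. It needs a lifting to fixed trace, an induction on the primal error with decreasing step sizes, and a second phase with frozen step size that bounds the gap by contradiction.

We bound the product directly. The crude argument that every step makes progress gives $O(1/\varepsilon^2)$ steps. This is a poor bound for one parameter value, but it has to be paid only once for all of them. The lifting, the induction and the second phase then disappear. For the first factor, one inequality on a uniform grid is enough, with no eigenvalues and no adaptive intervals. The only outside result in the proof is the running time of the Lanczos method, on which [8] relies as well.

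*Related Work.* The shortest earlier proof that we know is the one in [8], which builds on [6,7]. The observation that the gap grows at a bounded rate in $t$ is theirs, and Inequality (5) below is what remains of their stability lemma. Tibshirani [17] describes the adaptive scheme for general norms and with warm starts. Warm starts on a grid are common in practice, see [15]. Freund, Grigas and Mazumder [5] analyze a single run with increasing radii for the Lasso, and bound its average error along the path. The $O(1/\sqrt\varepsilon)$ bounds in [9,14,16] concern a parameter in the objective, which is a different problem.

The step we use is due to Frank and Wolfe [4] and, for the spectrahedron, to Hazan [10]. The curvature constant follows Clarkson [2]. Counting steps by the decrease of the objective is classical, and Lacoste-Julien [13] uses it to bound the Frank-Wolfe gap of a non-convex function on a fixed domain. Our contribution is to run this count once across all the nested domains, where it makes the convergence analysis unnecessary.

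*Notation.* We write $\mathbb S^{n\times n}$ for the real symmetric matrices, with inner product $A\bullet B=\mathrm{Tr}(AB)$. The relation $A\succeq0$ means that $A$ is positive semidefinite (PSD), and $\lambda_{\max}(A)$ is its largest eigenvalue. The $\tilde O$ notation hides logarithmic factors in $N$, in $1/\varepsilon$ and in the inverse failure probability.

## 2 The duality gap over the spectrahedron

Let $f:\mathbb S^{n\times n}\to\mathbb R$ be continuously differentiable. For $t\ge0$ we study the problem

$$\min_{X\in\mathcal S_t}f(X),\qquad \mathcal S_t:=\{X\succeq0\mid \mathrm{Tr}(X)\le t\}.\tag{1}$$

The sets $\mathcal S_t=t\,\mathcal S_1$ are compact, convex and increasing in $t$. The *duality gap* of $X\in\mathcal S_t$ is

$$g_t(X):=\max_{Z\in\mathcal S_t}\ \nabla f(X)\bullet(X-Z).$$

**Definition 1.** *An* $\varepsilon$-approximation at $t$ *is a matrix $X\in\mathcal S_t$ with $g_t(X)\le\varepsilon$.*

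A minimizer of (1) has gap zero, since the derivative of $f$ towards any feasible $Z$ is non-negative there. If $f$ is convex, then it lies above its tangent planes, and so $f(X)-\min_{\mathcal S_t}f\le g_t(X)$.

Throughout, we fix $T>0$ and a number $M>0$ such that

$$-\nabla f(X)\bullet Z\le M\qquad\text{for all }X,Z\in\mathcal S_T.\tag{2}$$

Such an $M$ exists by compactness.

## 3 Hazan's step revisited

This section is needed only for running times. For these we assume, as in [8], that the curvature is finite. That is, for some constant $C$,

$$f\big(X+\alpha(Z-X)\big)\le f(X)-\alpha\,\nabla f(X)\bullet(X-Z)+\alpha^2C\tag{3}$$

for all $X,Z\in\mathcal S_T$ and $\alpha\in[0,1]$. This holds whenever $\nabla f$ is Lipschitz on $\mathcal S_T$. We put $\eta:=\varepsilon/4$ and enlarge $C$ if necessary so that $C\ge\eta$.

For $t\le T$ and $X\in\mathcal S_t$, the routine $\mathrm{Direction}(X,t)$ works as follows. It sets $G=-\nabla f(X)$ and finds a unit vector $v$ with $v^\top Gv\ge\lambda_{\max}(G)-\eta/T$. It returns $Z=t\,vv^\top$ if $v^\top Gv>0$, and $Z=0$ otherwise. In both cases $Z\in\mathcal S_t$.

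**Lemma 1.** *The matrix $Z=\mathrm{Direction}(X,t)$ satisfies $g_t(X)\le\nabla f(X)\bullet(X-Z)+\eta$.*

*Proof.* Let $W\in\mathcal S_t$. The PSD matrices $\lambda_{\max}(G)I-G$ and $W$ have a non-negative inner product, so

$$G\bullet W\le t\max\{\lambda_{\max}(G),0\}\le G\bullet Z+\eta.\tag{4}$$

Subtract $G\bullet X$ and maximize over $W$. □

To find $v$ we use the following theorem of Kuczyński and Woźniakowski [12]. Let $B\in\mathbb S^{n\times n}$ be positive definite and $0<\rho<1$. Then $k$ Lanczos steps from a uniformly random unit vector give a unit vector $v$ with $v^\top Bv\ge(1-\rho)\lambda_{\max}(B)$, except with probability at most $1.648\sqrt n\,e^{-\sqrt\rho\,(2k-1)}$.

Let $\Lambda>0$ bound the spectral norm of $\nabla f$ on $\mathcal S_T$. We apply the theorem to $B=G+2\Lambda I$, whose eigenvalues lie in $[\Lambda,3\Lambda]$, with $\rho=\min\{1/2,\ \eta/(3\Lambda T)\}$. If $G$ has at most $N$ non-zero entries and $N\ge n$, then Direction succeeds with high probability in time $\tilde O\big(N(1+\sqrt{\Lambda T/\varepsilon})\big)$.

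## 4 Descending through the growing spectrahedron

**Definition 2.** *The* $\varepsilon$-path complexity *of Problem (1) is the least number of intervals into which $[0,\infty)$ can be partitioned so that, on each interval, one matrix is an $\varepsilon$-approximation at every $t$.*

**Theorem 1.** *Suppose that $f$ attains its minimum over the PSD cone at some $X^*\in\mathcal S_T$. Then the $\varepsilon$-path complexity of Problem (1) is at most $\lceil M/\varepsilon\rceil+1$.*

*Proof.* For an integer $m\ge1$ put $t_j=jT/m$. Let $0\le j<m$, $X\in\mathcal S_{t_j}$ and $t\in[t_j,t_{j+1}]$. Then $X\in\mathcal S_t\subseteq\frac{j+1}m\mathcal S_T$, and therefore

$$g_t(X)\ \le\ \max_{Z\in\mathcal S_T}\Big[\nabla f(X)\bullet\big(X-\tfrac jmZ\big)-\tfrac1m\nabla f(X)\bullet Z\Big]\ \le\ g_{t_j}(X)+\frac Mm.\tag{5}$$

Take $m=\lceil M/\varepsilon\rceil$. On $[t_j,t_{j+1})$ use a minimizer of $f$ over $\mathcal S_{t_j}$. Its gap is zero at $t_j$, and hence at most $\varepsilon$ on the interval. On $[T,\infty)$ use $X^*$, whose gap is zero there. □

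*Remark 1.* This contains Theorem 3 of [8], including its constant. Let $T=\mathrm{Tr}(X^*)$ and $L=\max_{X\in\mathcal S_T}\lambda_{\max}(-\nabla f(X))$. If $T=0$ or $L\le0$, then the zero matrix has gap zero for all $t$. Otherwise $M=TL$ satisfies (2), by the first inequality in (4). We thus use $\lceil TL/\varepsilon\rceil$ intervals below $T$, where the bound in [8] is $\lceil\frac{\gamma}{\gamma-1}TL/\varepsilon\rceil$ for a parameter $\gamma>1$. If $m$ is set to the latter value, then by (5) the minimizers may be replaced by $\varepsilon/\gamma$-approximations from any solver.

*Remark 2.* In [8], $X^*$ is an unconstrained minimizer that is then used as a feasible point. So it is tacitly PSD, and our hypothesis holds. This reading is forced. For $n=2$, the convex function $\max\{0,X_{11}+e^{X_{12}}\}^2$ has an unconstrained minimizer, but its gradient has negative determinant at every PSD matrix $X$. Hence $g_t(X)\to\infty$ as $t\to\infty$, and no finite partition exists.

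Algorithm 1 computes a path without solving any of the problems on the grid exactly.

---

**Algorithm 1** Descent-Path

**Input:** $f$, $T$, $\varepsilon$, and the constants $M$, $C$.
**Output:** An $\varepsilon$-approximation for every $t\in[0,T]$.

Set $\eta=\varepsilon/4$, $\ \alpha=\eta/C$, $\ m=\lceil M/\eta\rceil$, $\ X=0$, $\ j=0$, and write $t_i=iT/m$.
**while** $j<m$ **do**
  Compute $Z=\mathrm{Direction}(X,t_j)$ and $a=\nabla f(X)\bullet(X-Z)$.
  **if** $a\le2\eta$ **then** *report* $X$ for $[t_j,t_{j+1}]$ and set $j=j+1$
  **else** *move* to $X=X+\alpha(Z-X)$.
**end while**

---

**Theorem 2.** *Algorithm 1 reports $\lceil4M/\varepsilon\rceil$ matrices, each of which is an $\varepsilon$-approximation on its whole interval. It makes at most $16MC/\varepsilon^2$ moves in total.*

*Proof.* We always have $X\in\mathcal S_{t_j}$, because $\alpha\le1$ and the sets are convex and nested. At a report, Lemma 1 gives $g_{t_j}(X)\le3\eta$. By (5), the gap on $[t_j,t_{j+1}]$ is then at most $4\eta=\varepsilon$.

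A report does not change $f(X)$. By (3), a move lowers it by at least $2\alpha\eta-\alpha^2C=\eta^2/C$. By the mean value theorem and (2), the total decrease at any time is

$$f(0)-f(X)=-\nabla f(\xi X)\bullet X\le M$$

for some $\xi\in[0,1]$. So there are at most $MC/\eta^2$ moves, and the loop ends after $m$ reports. □

For comparison, multiplying the two bounds of [8] with curvature $C$ gives $16\frac{\gamma^2}{\gamma-1}MC/\varepsilon^2\ge64MC/\varepsilon^2$ iterations to leading order.

For the running time we use the model of [8]. The function $f$ depends on at most $N$ entries of $X$, where $N\ge n$, and its gradient can be computed from them in $O(N)$ operations. The quantities $T,M,C,\Lambda$ count as constants.

**Corollary 1.** *With high probability, Algorithm 1 computes an $\varepsilon$-approximate solution path on $[0,T]$ with $O(1/\varepsilon)$ pieces in time $\tilde O(N/\varepsilon^{2.5})$.*

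*Proof.* We store the $N$ relevant entries of $X$ and, in factored form, the matrices $Z_1,Z_2,\dots$ used in the moves. After $r$ moves we have $X=\sum_{i\le r}\alpha(1-\alpha)^{r-i}Z_i$, so a report only has to record $r$. Each of the $O(1/\varepsilon^2)$ rounds thus costs $O(N)$ operations and one call to Direction, which takes time $\tilde O(N/\sqrt\varepsilon)$. The bound on the number of rounds holds even if some eigenvectors are inaccurate. By a union bound, making all calls succeed with high probability costs only a logarithmic factor. □

This completes the proof of the main result.

*Remark 3.* For convex $f$, the constant $M$ need not be supplied. Convexity and (3) with $\alpha=1$ give, for $X,Z\in\mathcal S_T$,

$$\begin{aligned}-\nabla f(X)\bullet Z&=-\nabla f(X)\bullet X+\nabla f(X)\bullet(X-Z)\\&\le\big(f(0)-f(X)\big)+\big(f(X)-f(Z)+C\big)\ \le\ g_T(0)+C.\end{aligned}$$

One call to Direction determines $g_T(0)$ up to $\eta$.

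## 5 Applications

### 5.1 Single solutions and low rank

Giesen, Jaggi and Laue also show that, for convex $f$, one approximation of rank $O(1/\varepsilon)$ can be found in time $\tilde O(N/\varepsilon^{1.5})$. We did not need this, but the same loop yields it once the step size is adapted. The proof is the usual passage to reciprocals, see e.g. [1]. Applying it to a shifted error avoids a second phase.

**Proposition 1.** *Let $f$ be convex and $t\le T$. Run the loop of Algorithm 1 at the fixed value $t$, from $X=0$ until the first report, with step size $\alpha=\min\{1,a/(2C)\}$. Then there are at most $1+64C/\varepsilon$ moves, and the reported matrix has $g_t(X)\le3\varepsilon/4$.*

*Proof.* The bound on the gap follows from Lemma 1. Let $u=f(X)-\min_{\mathcal S_t}f+\eta\ge\eta$. At a move we have $a>2\eta$ and $a\ge g_t(X)-\eta\ge u-2\eta$, and adding these gives $a>u/2$. The step size maximizes $\beta a-\beta^2C$ over $\beta\in[0,1]$. So by (3) the next value $u'$ satisfies

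$$u'\le u-\beta a+\beta^2C\qquad\text{for all }\beta\in[0,1].$$

The choice $\beta=1$ gives $u'\le2\eta+C\le3C$. From the second move on we may therefore take $\beta=u/(4C)$, which gives $u'\le u-u^2/(16C)$. Hence

$$\frac1{u'}-\frac1u\ \ge\ \frac{u-u'}{u^2}\ \ge\ \frac1{16C}.$$

Since $1/u$ stays in $(0,1/\eta]$, this happens at most $16C/\eta=64C/\varepsilon$ times. □

A move takes time $\tilde O(N/\sqrt\varepsilon)$ and raises the rank by at most one, so the stated time and rank follow. By (5), running this variant at each grid point of Algorithm 1 gives a path whose matrices all have rank $O(1/\varepsilon)$, again in time $\tilde O(N/\varepsilon^{2.5})$.

### 5.2 Matrix completion

Let $Y\in\mathbb R^{p\times q}$ be observed on an index set $\Omega$ and zero elsewhere. A matrix $W\in\mathbb R^{p\times q}$ has nuclear norm $\|W\|_*\le t/2$ exactly if it is the upper right block of some $X\in\mathcal S_t$ with $n=p+q$, see [3,11]. Completion under a nuclear norm constraint is therefore Problem (1) with

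$$f(X)=\frac12\sum_{(i,j)\in\Omega}(W_{ij}-Y_{ij})^2.$$

On $\mathcal S_T$ the Frobenius norm satisfies $\|W\|_F\le\|W\|_*\le T/2$. The gradient has zero diagonal blocks, and its upper right block is $\frac12(W-Y)$ restricted to $\Omega$. So we may take

$$\Lambda=\tfrac12\big(\|Y\|_F+T/2\big),\qquad M=\Lambda T,\qquad C=\max\{T^2/2,\ \eta\}.$$

None of these expressions involves $p$ or $q$. Theorem 1 applies for $T\ge2\|Y\|_*$, since $f$ then vanishes somewhere on $\mathcal S_T$. Corollary 1 applies for every $T$, with $N=2|\Omega|+p+q$.

## 6 Conclusion

The size of an approximate solution path is bounded by one inequality on a uniform grid, and the work to compute it is bounded by the total decrease of the objective. Neither argument uses the convexity of $f$. Semidefiniteness enters only through the routine Direction. Theorems 1 and 2 therefore hold for the dilates of any compact convex set that contains the origin, given an approximate linear optimization oracle for that set.
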